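# A Note on Maximum k-Subset Intersection in Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum k-Subset Intersection (MSI) problem one chooses $k$ out of $m$ subsets of an $n$-element set so that their intersection is as large as possible. Xavier showed that MSI is hard to approximate. We ask how this hardness depends on the Venn diagrams that the subsets can form. Fix $d\ge 2$ and suppose that no $d+1$ subsets form a complete Venn diagram, that is, the dual VC-dimension is at most $d$. We give a deterministic polynomial time $O(n^{1-1/d})$-approximation algorithm. Assuming, as Xavier does, that SAT has no probabilistic subexponential time algorithm, we prove that the exponent $1-1/d$ is optimal. The lower bound holds even when every $d$ subsets cover all but at most one element.

**Key Words:** Approximation algorithms, Subset intersection, VC-dimension, Hardness of approximation

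## 1 Introduction

An instance of Maximum k-Subset Intersection (MSI) consists of a collection $\mathcal C=\{S_1,\dots,S_m\}$ of subsets of a set $\mathcal E$ of $n$ elements, and an integer $1\le k\le m$. The task is to choose $k$ of the sets with the largest intersection, whose size we denote by OPT. Sets with different indices count as different even if they have the same elements. An algorithm approximates MSI *within* $r\ge1$ if it finds an intersection of size at least $\mathrm{OPT}/r$.

The problem was posed by Clifford and Popa [9]. Xavier [19] viewed an instance as a bipartite graph between sets and elements, and showed that an approximation for MSI gives one with the same ratio for Maximum Edge Biclique (MEB). With a theorem of Ambühl, Mastrolilli and Svensson [1], this rules out a ratio $N^{\epsilon'}$ for some small $\epsilon'>0$, where $N=m+n$, under the following assumption.

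**Assumption (A).** For some $\delta>0$, no bounded-error probabilistic algorithm decides SAT instances of size $\nu$ in time $2^{\nu^\delta}$.

Manurangsi's later result for MEB [15] raises the ratio to $N^{1-\epsilon}$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Shieh, Tsai and Yang [17] proved additive hardness for MSI, and Lin [14] proved parameterized hardness. After complementation, MSI becomes the Densest k-Subhypergraph problem. Approximation algorithms are known when each element is missing from a bounded number of sets, and an exact algorithm is known for interval hypergraphs [8, 18].

These results leave a natural question. Does MSI become easier as soon as one bipartite pattern is forbidden, and by how much? Forbidding a pattern bounds the VC-dimension. This restriction has been studied for the problem of maximizing the *union* of $k$ sets [4, 6], but we know of no such study for the intersection.

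Any $D$ sets divide $\mathcal E$ into the cells of their Venn diagram. Let $\pi^*(D)$ be the largest number of nonempty cells formed by at most $D$ sets of $\mathcal C$. The *dual VC-dimension* of $\mathcal C$ is the largest $D$ with $\pi^*(D)=2^D$. The ordinary *VC-dimension* is the largest size of a set $X\subseteq\mathcal E$ all of whose subsets have the form $X\cap S_i$.

We show that, under Assumption (A), the best approximation exponent for dual VC-dimension $d$ is exactly $1-1/d$, for every fixed $d\ge2$. The algorithm is unconditional and places no bound on the number of sets that omit an element. Under the same assumption we obtain a dichotomy: a hereditary class of bipartite graphs admits a ratio $O(n^{1-\epsilon})$ for some $\epsilon>0$ if and only if it does not contain every bipartite graph.

The lower bound does not pass through MEB, which is easy to approximate on the instances we construct. It starts from the following result, in which $\mathcal N(S)$ denotes the neighborhood of $S$.

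**Theorem 1 (Khot and Saket [13])** *Fix $\tau,\gamma>0$. Under Assumption (A), no probabilistic polynomial time algorithm, given a constant $\beta>0$ and a bipartite graph $(U,V,E)$, distinguishes the following cases.*

- *Some $S\subseteq V$ with $|S|\ge\beta|V|$ has $|\mathcal N(S)|\le\gamma|U|$.*
- *Every $S\subseteq V$ with $|S|\ge\tau\beta|V|$ has $|\mathcal N(S)|\ge(1-\gamma)|U|$.*

Khot and Saket state this with deterministic algorithms in both the assumption and the conclusion. Their proof is a subexponential time reduction from SAT, so it also gives the form above.

Section 2 presents the algorithm. Section 3 proves the matching lower bound and derives the consequences.

## 2 Approximation Result

We use five known facts. The first four can be found in Matoušek's book [16].

**(F1)** (Sauer–Shelah lemma.) If the dual VC-dimension is at most $d$, then $\pi^*(D)\le(D+1)^d\le 2^dD^d$ for all $D\ge1$.

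**(F2)** (Assouad [3].) If either the VC-dimension or the dual VC-dimension is at most $v$, then the other is at most $2^{v+1}-1$.

**(F3)** (The $\epsilon$-net theorem [12], applied to the complements of the sets.) For every $v$ there is an $h$ with the following property. If $\mathcal C$ has VC-dimension at most $v$, then every nonempty $X\subseteq\mathcal E$ has a subset $T$ with $|T|\le h$ such that each set of $\mathcal C$ containing $T$ omits at most $|X|/4$ elements of $X$.

**(F4)** (Chazelle and Welzl [7], with Haussler's packing bound [11].) For all $a>1$ and $c>0$ there is a $\lambda\ge1$ with the following property. If $\pi^*(D)\le cD^a$ for all $D\ge1$, then the elements of any nonempty $X\subseteq\mathcal E$ can be arranged in a path of which each set of $\mathcal C$ crosses at most $\lambda|X|^{1-1/a}$ edges. A set *crosses* an edge if it contains exactly one of its ends.

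**(F5)** (Garg [10].) Given a complete graph with nonnegative edge lengths and an integer $s$, one can find in deterministic polynomial time a tree on at least $s$ vertices whose length is at most twice that of the shortest tree on $s$ vertices.

The algorithm first guesses a few elements of an optimal intersection. This is the exhaustive sampling idea of Arora, Karger and Karpinski [2]; samples of constant size have also been used recently to study bicliques in hereditary classes [20]. After the guess, we have a budget of sets that may still be discarded. We spend half of it on one element and half on a short tree through that element.

**Theorem 2** *Fix real numbers $a>1$ and $c>0$. There is a deterministic polynomial time algorithm that, on instances with $\pi^*(D)\le cD^a$ for all $D\ge1$, finds $k$ sets whose intersection has size $\Omega(\mathrm{OPT}^{1/a})$. In particular, for every fixed $d\ge2$, MSI can be approximated within $O(n^{1-1/d})$ on collections of dual VC-dimension at most $d$.*

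**Proof.** The inequality $2^D\le cD^a$ fails for large $D$, so the dual VC-dimension is bounded in terms of $a$ and $c$. By (F2), so is the VC-dimension. Let $h$ and $\lambda$ be the constants given by (F3) and (F4). For $T\subseteq\mathcal E$, write $\mathcal C_T$ for the collection of sets containing $T$.

**Algorithm 1** $(\mathcal C,k,\mathcal E)$

1. Set $Y^*\leftarrow\emptyset$.
2. For each $T\subseteq\mathcal E$ with $|T|\le h$ and $|\mathcal C_T|\ge k$:
   - (a) Set $b\leftarrow|\mathcal C_T|-k$.
   - (b) Let $L$ consist of the elements omitted by at most $b/2$ sets of $\mathcal C_T$.
   - (c) In the complete graph on $L$, let the length of each edge be the number of sets of $\mathcal C_T$ that cross it.
   - (d) For $s=1,\dots,|L|$, compute a tree by (F5), and let $Y$ be its vertex set. If $|\mathcal C_Y|\ge k$ and $|Y|>|Y^*|$, set $Y^*\leftarrow Y$.
3. Return any $k$ sets containing $Y^*$.

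The output is feasible, and the running time is polynomial because $h$ is a constant. Let $X$ be an optimal intersection and put $\ell=|X|$. We may assume $\ell\ge1$.

Take $T\subseteq X$ as in (F3). Since $\mathcal C_X\subseteq\mathcal C_T$ and $|\mathcal C_X|\ge k$, the algorithm considers this $T$. In that iteration, $\mathcal B=\mathcal C_T\setminus\mathcal C_X$ has at most $b$ members.

We first show that $X'=X\cap L$ has at least $\ell/2$ elements. Each set of $\mathcal B$ omits at most $\ell/4$ elements of $X$, and the other sets of $\mathcal C_T$ omit none. Thus there are at most $b\ell/4$ pairs $(x,S)$ with $x\in X$, $S\in\mathcal C_T$ and $x\notin S$. If $b=0$, then $X'=X$. If $b>0$, each element of $X\setminus L$ occurs in more than $b/2$ of these pairs, so $|X\setminus L|\le\ell/2$.

Next we show that $L$ contains a tree of length at most $b/4$ on
$$s=\max\left\{1,\left\lfloor \frac{\ell^{1/a}}{16\lambda}\right\rfloor\right\}\ \ge\ \frac{\ell^{1/a}}{32\lambda}$$
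vertices. If $s=1$, any vertex of $X'$ will do. Otherwise, arrange $X'$ in a path as in (F4). Among the sets of $\mathcal C_T$, only those in $\mathcal B$ cross its edges, so its length is at most $b\lambda\ell^{1-1/a}$. The path contains
$$\left\lfloor |X'|/s\right\rfloor\ \ge\ \left\lfloor 8\lambda\ell^{1-1/a}\right\rfloor\ \ge\ 4\lambda\ell^{1-1/a}$$
vertex-disjoint subpaths on $s$ vertices. One of them has length at most $b/4$.

For this $s$, step (d) therefore finds a tree of length at most $b/2$ whose vertex set $Y\subseteq L$ has at least $s$ elements. Fix $y\in Y$. A set of $\mathcal C_T$ that does not contain $Y$ either omits $y$ or crosses an edge of the tree. At most $b/2$ sets do the former, since $y\in L$. At most $b/2$ do the latter, by the bound on the length. Hence
$$|\mathcal C_Y|\ge|\mathcal C_T|-b=k,$$
and so $|Y^*|\ge s\ge\ell^{1/a}/(32\lambda)$.

The approximation ratio is at most $32\lambda\ell^{1-1/a}\le32\lambda n^{1-1/a}$. The last assertion follows from (F1). ∎

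For example, suppose that the elements are points of $\mathbb R^a$, with $a\ge2$ fixed, and that each set is defined by a bounded number of polynomial inequalities of bounded degree. Then $\pi^*(D)=O(D^a)$ [16], so the ratio is $O(n^{1-1/a})$.

## 3 Inapproximability Result

Call a collection *almost $d$-covering* if every $d$ of its sets cover all but at most one element. Such a collection has dual VC-dimension at most $d$. Indeed, if $d+1$ sets formed a complete Venn diagram, then two nonempty cells would lie outside the first $d$ of them.

For a constant $\Gamma>1$, let $\mathrm{Union}(\Gamma)$ be the following gap version of the Minimum $p$-Union problem. The input consists of subsets $Z_1,\dots,Z_q$ of a finite set $W$, and positive integers $p\le q$ and $u\le|W|$.

- In a *yes* instance, some $p$ of the sets have a union of size at most $u$.
- In a *no* instance, every $p$ of the sets have a union of size at least $\Gamma u$.

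Our reduction has two parts. Random subsets of $W$ amplify the gap, in the manner of the randomized graph products of Berman and Schnitger [5], which also underlie the biclique bounds in [1, 15]. To control the Venn diagrams, we then replace each set by many copies and remove each element from only a few of them, finishing with the usual deletion method. The gap survives because exactly $k$ sets must be chosen.

**Lemma 3** *Fix an integer $d\ge2$ and $0<\epsilon<1-1/d$, and put $K=\lceil7/\epsilon\rceil$ and $\Gamma=2Kd$. Suppose that a probabilistic polynomial time algorithm $\mathcal A$ approximates MSI within $n^{1-1/d-\epsilon}$ on almost $d$-covering collections with $m\le n$. Then $\mathrm{Union}(\Gamma)$ has a bounded-error probabilistic polynomial time algorithm.*

**Proof.** By repetition, we may assume that $\mathcal A$ succeeds with probability at least $9/10$. The choice of $K$ gives
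$$K(d-1)>7d\ge5d+4. \tag{1}$$
Let $Q_0=Q_0(d,\epsilon)\ge100$ be such that $e^{Q}\ge Q^{Kd}$ for all $Q\ge Q_0$. Given an instance of $\mathrm{Union}(\Gamma)$, let $Q=2^t$ be the least power of two that is at least $\max\{q,Q_0\}$. Put
$$M=Q^K,\qquad n_0=Q^{Kd-5d-1}.$$

*Construction.* The sets will be indexed by $[q]\times[M]$, and we call $\{i\}\times[M]$ *row $i$*. Create $n_0$ candidate elements. For each candidate $x$, make the following choices, all independently.

1. From each row, draw $Q^2$ pairs uniformly with replacement. Let $B_x$ be the set of all pairs drawn.
2. Form $R_x\subseteq W$ by including each point with probability $1-(1-\frac1{2u})^t$.

Define
$$A_x=\{(i,j)\in B_x:\ Z_i\cap R_x\ne\emptyset\}.$$
Discard every candidate $x$ for which some other candidate $y$ has $|B_x\cap B_y|\ge d$. Let $\mathcal E$ consist of the remaining candidates, and set
$$S_{i,j}=\{x\in\mathcal E:(i,j)\notin A_x\},\qquad m=qM,\qquad k=pM.$$
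This takes polynomial time, with negligible error in sampling the sets $R_x$. Two distinct elements $x,y\in\mathcal E$ are both omitted by exactly $|A_x\cap A_y|<d$ sets. Hence the collection is almost $d$-covering.

*Few candidates are discarded.* Fix $x\ne y$ and condition on $B_x$. There are at most $Q^3$ draws for $y$, and each lands in $B_x$ with probability at most $Q^2/M$, independently of the others. Therefore
$$\Pr[\,|B_x\cap B_y|\ge d\,]\le\left(Q^3\cdot\frac{Q^2}{M}\right)^d=Q^{5d-Kd}.$$
Summing over $y$, we see that $x$ is discarded with probability at most $1/Q$. By Markov's inequality, $n\ge n_0/2$ with probability at least $1-2/Q$. In that case (1) gives
$$n\ge n_0/Q=Q^{Kd-5d-2}\ge Q^{K+2}\ge m. \tag{2}$$

*Yes instances.* Let $I\subseteq[q]$ have size $p$, and suppose that $Z=\bigcup_{i\in I}Z_i$ has size at most $u$. Choose the $k$ sets in the rows of $I$. They all contain every $x\in\mathcal E$ for which $R_x\cap Z=\emptyset$, and
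$$\Pr[R_x\cap Z=\emptyset]\ge\left(1-\frac1{2u}\right)^{ut}\ge2^{-t}=\frac1Q .$$

Condition on all the sets $B_x$, and suppose that $n\ge n_0/2$. These sets determine $\mathcal E$ and are independent of the sets $R_x$. So the number of $x\in\mathcal E$ with $R_x\cap Z=\emptyset$ is binomial, with mean at least $n_0/(2Q)$. By Chebyshev's inequality, except with conditional probability at most $8Q/n_0\le1/Q$,
$$\mathrm{OPT}\ge\frac{n_0}{4Q}=\frac14\,Q^{Kd-5d-2}. \tag{3}$$

*No instances.* Fix $F\subseteq[q]\times[M]$ with $|F|=pM$. Call a row *heavy* if it contains at least $M/q$ pairs of $F$. The other rows together contain fewer than $M$ pairs of $F$. Thus the heavy rows contain more than $(p-1)M$ pairs, and there are at least $p$ heavy rows. The union $Z$ of the corresponding sets $Z_i$ therefore has size at least $\Gamma u$. For each candidate $x$,
$$\Pr[R_x\cap Z=\emptyset]\le\left(1-\frac1{2u}\right)^{t\Gamma u}\le e^{-t\Gamma/2}\le Q^{-Kd}.$$

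Now condition on a value of $R_x$ that meets $Z$, and fix a heavy row $i$ with $Z_i\cap R_x\ne\emptyset$. All the pairs drawn for $x$ from this row belong to $A_x$. The probability that none of them lies in $F$ is at most
$$(1-1/q)^{Q^2}\le e^{-Q}\le Q^{-Kd}.$$
Together, the two bounds give $\Pr[A_x\cap F=\emptyset]\le2Q^{-Kd}$.

The events $A_x\cap F=\emptyset$ are independent over the $n_0$ candidates. The probability that at least $m$ of them occur is at most
$$\left(2n_0Q^{-Kd}\right)^m=\left(2Q^{-5d-1}\right)^m\le4^{-m}.$$
There are at most $2^m$ choices of $F$, and discarding candidates cannot enlarge an intersection. Hence, with probability at least $1-2^{-m}$,
$$\mathrm{OPT}<m. \tag{4}$$

*Deciding the instance.* If $n<n_0/2$, answer no. Otherwise $m\le n$ by (2), so we may run $\mathcal A$. Answer yes exactly when it returns $k$ sets whose intersection has size at least $m$.

By (4), a no instance is accepted with probability at most $2^{-m}$. For a yes instance, note that $n\le Q^{Kd}$ and $\epsilon K\ge7$. The ratio of $\mathcal A$ is thus at most $Q^{Kd-K-7d}$. If (3) holds and $\mathcal A$ succeeds, the intersection it returns has size at least
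$$\frac14\,Q^{K+2d-2}\ge Q^{K+1}\ge m.$$
So a yes instance is accepted with probability at least $9/10-3/Q>2/3$. ∎

Combining the lemma with Theorem 1 shows that the exponent in Theorem 2 cannot be lowered for any $d$.

**Theorem 4** *Fix an integer $d\ge2$ and $0<\epsilon<1-1/d$. Under Assumption (A), no probabilistic polynomial time algorithm approximates MSI within $n^{1-1/d-\epsilon}$ on collections of dual VC-dimension at most $d$. This holds even if the collection is almost $d$-covering and $m\le n$.*

**Proof.** Otherwise, Lemma 3 gives an algorithm for $\mathrm{Union}(\Gamma)$ for some constant $\Gamma$. Take a graph $(U,V,E)$ from Theorem 1 with $\tau=1/2$ and $\gamma=1/(\Gamma+1)$. If $|U|\le\Gamma$, its two cases can be distinguished by enumerating the subsets of $U$.

If $|U|>\Gamma$, let $W=U$, let the sets $Z_i$ be the neighborhoods of the vertices of $V$, and put
$$p=\lceil\beta|V|\rceil,\qquad u=\lfloor\gamma|U|\rfloor\ge1.$$
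The first case of Theorem 1 gives a yes instance. In the second case, every $p$ sets have a union of size at least $(1-\gamma)|U|=\Gamma\gamma|U|\ge\Gamma u$, so we have a no instance. This contradicts Theorem 1. ∎

Constant factors in the ratio do not affect Theorem 4, since $\epsilon$ is arbitrary and instances with bounded $n$ can be solved by enumeration. Taking $d$ large and using $m\le n$, we also see that Assumption (A) rules out the ratio $N^{1-\epsilon}$ for every $\epsilon>0$.

We can now answer the question about forbidden patterns. A class of bipartite graphs, each with a designated set side and element side, is *hereditary* if it is closed under deleting vertices and under isomorphisms that preserve the sides.

**Corollary 5** *Under Assumption (A), MSI restricted to a hereditary class has a polynomial time $O(n^{1-\epsilon})$-approximation for some $\epsilon>0$ if and only if the class does not contain every bipartite graph.*

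**Proof.** The class of all bipartite graphs is handled by Theorem 4. Suppose that the class omits a graph $H$ with $r_1$ set vertices and $r_2$ element vertices, and put $D=r_1+r_2+2$.

If $D$ sets formed a complete Venn diagram, then each cell of the first $r_1$ of them would contain at least $2^{r_2+2}\ge r_2$ elements. We could then select an induced copy of $H$, which is impossible. So the dual VC-dimension is less than $D$, and Theorem 2 applies. ∎

For the ordinary VC-dimension, the distance of the optimal exponent from 1 is exponentially small. We determine that distance to within a factor of four.

**Corollary 6** *Fix an integer $v\ge2$. On collections of VC-dimension at most $v$, MSI can be approximated in polynomial time within $O(n^{1-1/(2^{v+1}-1)})$. Under Assumption (A), it cannot be approximated in probabilistic polynomial time within $n^{1-1/2^{v-1}-\epsilon}$ for any fixed $0<\epsilon<1-1/2^{v-1}$.*

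**Proof.** The upper bound follows from (F2) and Theorem 2. For the lower bound, suppose that all subsets of some $(v+1)$-element set $X$ have the form $X\cap S_i$. Then any two elements of $X$ are both omitted by at least $2^{v-1}$ sets. Hence an almost $2^{v-1}$-covering collection has VC-dimension at most $v$. Apply Theorem 4 with $d=2^{v-1}$. ∎

Finally, MEB is easy to approximate on the instances that Lemma 3 passes to $\mathcal A$. Each element is omitted by at most $Q^3$ sets. Split the sets into $2Q^3$ groups of equal size. Each element belongs to every set of at least half of the groups, so some group has an intersection of size at least $n/2$. This gives a biclique with at least $mn/(4Q^3)$ edges, while no biclique has more than $mn$. By (2), $4Q^3\le Q^7\le n^\epsilon$.

On these graphs, then, MEB can be approximated within $n^\epsilon$, while under Assumption (A) MSI cannot be approximated within $n^{1-1/d-\epsilon}$. Xavier's transfer of approximation ratios from MSI to MEB therefore has no converse that keeps the same graph.
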